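# A Short Analysis of Spectral Learning for Finite State Transducers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balle, Quattoni and Carreras [1] gave a PAC-style guarantee for a spectral algorithm that learns probabilistic Finite-State Transducers (FSTs). Their proof extends the perturbation analysis of Hsu, Kakade and Zhang [5] for Hidden Markov Models (HMMs). We give a short, complete proof whose only outside tools are the inequalities of Weyl and McDiarmid. An exact identity replaces the perturbation theory of singular subspaces and pseudoinverses, and a single matrix product replaces the inductive analysis of error propagation. The bound also improves: the factor $\epsilon^{-4}\sigma_P^{-4}$ in the sample size becomes $\epsilon^{-2}\sigma_P^{-2}$, where $\epsilon$ is the accuracy and $\sigma_P$ is the least nonzero singular value of the bigram matrix.

## 1 Introduction

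A probabilistic FST describes how an output sequence depends on an input sequence through a chain of hidden states. As with HMMs, its probabilities are products of *observable operators* [6]. Hsu et al. [5] showed how to estimate the operators of an HMM from trigram counts with one singular value decomposition. Balle et al. [1] carried the method over to FSTs and bounded its sample complexity for inputs of unbounded length.

The proof in [1] is a sketch that refers to [5] for most of the work. Written out, it bounds the angle between the true and empirical singular subspaces, and builds an auxiliary model from the empirical subspace and the true statistics. It compares that model with the learned one through a perturbation theorem for pseudoinverses. It then propagates the errors by induction, treats the final vector separately, and cuts off long inputs by Markov's inequality. Extensions of [5] to other models keep the same basic plan [10,8,2]. Foster et al. [3] have an elementary argument for a related HMM estimator. However, it takes the true subspace as given and depends on the smallest entries of certain moment arrays, so it does not yield the theorem of [1].

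In this paper we compare the learned operators directly with the true ones. The algorithm inverts the *empirical* bigram matrix exactly on its leading singular subspace, and this gives a closed formula for the error of every parameter. We need no auxiliary model, no theorem on subspace angles or pseudoinverses, and no cutoff on the input distribution.

Several ingredients come from earlier work. We take from [5] the change of basis by $\widehat U^\top O$, the use of the $\ell_1$ norm in that basis, and the application of McDiarmid's inequality to empirical distributions. Fanizza et al. [2] treat a whole step of the process as one contractive map, in a quantum setting. Expressing an estimation error through the residual of a moment equation is standard in instrumental-variable regression. Hefny et al. [4] interpret spectral learning as such a regression, and Jin et al. [7] use these residuals to build confidence sets. Our contribution is the short argument in Lemma 2 and the way it fits with the remaining steps.

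We work in the setting of [1], including three conventions that are used there but not repeated in the statement of the theorem. Two concern the first input symbols, and the third says that the hypothesis is a conditional distribution. We state them explicitly as (C1)–(C3), because the theorem is false if any one is dropped.

Sections 2 and 3 recall the model and the algorithm. Section 4 states the theorem and contains its whole proof. Section 5 shows that the conventions are needed, Section 6 gives an efficient way to predict, and Section 7 concludes.

## 2 Probabilistic Finite State Transducers

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. We write $\|C\|_1$ for the largest $\ell_1$ norm of a column of $C$, treating row and column vectors as matrices. This norm is submultiplicative. Neither norm changes when $C$ is replaced by the block diagonal matrix $I\otimes C$. A matrix is *stochastic* if its columns are probability vectors, and then $\|C\|_1=1$.

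Fix an input alphabet $\mathcal X$ of size $k$ and an output alphabet $\mathcal Y$ of size $l$. An FST with $m$ states consists of an initial distribution $\alpha\in\mathbb R^m$, a stochastic emission matrix $O\in\mathbb R^{l\times m}$, and a stochastic transition matrix $T_a\in\mathbb R^{m\times m}$ for each $a\in\mathcal X$. At step $s$ it emits $y_s$ from the current state and then moves according to $T_{x_s}$.

Let $D_b$ be the diagonal matrix formed from row $b$ of $O$, and put $A_a^b=T_aD_b$. Summing over state sequences, the probability of $y\in\mathcal Y^t$ given $x\in\mathcal X^t$ is

$$\mathbb P(y|x)=\sum_{h_1,\dots,h_{t+1}}\alpha(h_1)\prod_{s=1}^t O(y_s,h_s)\,T_{x_s}(h_{s+1},h_s)=1^\top A_{x_t}^{y_t}\cdots A_{x_1}^{y_1}\alpha\ . \tag{1}$$

We write $\mathbb P_x$ for the column vector $(\mathbb P(y|x))_{y\in\mathcal Y^t}$, and similarly for other functions of $(x,y)$. A bold letter denotes the vertical stack of a family of matrices indexed by $b\in\mathcal Y$. Thus $\mathbf A_a\in\mathbb R^{lm\times m}$ has blocks $A_a^b$. It is stochastic, because $\sum_bA_a^b=T_a$.

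Inputs are drawn from a distribution $\mathbb D$ on $\mathcal X^*$. Put $p_a=\Pr[X_1=a]$, $\mu=\min_ap_a$, $T=\sum_ap_aT_a$ and $D_\alpha=\operatorname{diag}(\alpha)$.

**Assumptions** (from [1])**.** (1) $l\ge m$. (2) $D_\alpha$ and $O$ have rank $m$. (3) $T$ has rank $m$. (4) $\mu>0$.

## 3 The Spectral Learning Algorithm

The algorithm estimates the following statistics, with $i,j\in\mathcal Y$:

$$\rho(i)=\Pr[Y_1=i]\ ,\qquad P(i,j)=\Pr[Y_1Y_2=ji]\ ,\qquad P_a^b(i,j)=\Pr[Y_1Y_2Y_3=jbi\mid X_2=a]\ .$$

Let $R=TD_\alpha O^\top$. The first two conventions of [1] are these.

**(C1)** Inputs have length at least three, and

$$\rho=O\alpha\ ,\qquad \rho^\top=1^\top R\ ,\qquad P=OR\ ,\qquad P_a^b=OA_a^bR\ . \tag{2}$$

**(C2)** $\Pr[X_2=a]\ge\mu$ for every $a\in\mathcal X$.

For inputs of length at least three, summing over hidden states gives the first three identities in (2). It also gives $P_a^b=OA_a^b\,\mathrm E[T_{X_1}\mid X_2=a]\,D_\alpha O^\top$. So the fourth identity, which is Equation 6 of [1], holds for instance when $X_1$ and $X_2$ are independent. Convention (C2) is used in Equation 26 of [1], where examples with $x_2=a$ are counted at rate $p_a$.

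Let $\sigma_O$ and $\sigma_P$ be the $m$th singular values of $O$ and $P$. They are positive, since $O$ and $R$ have rank $m$. They are at most $1$, since each column of $O$, and the whole of $P$, is a probability distribution.

> **Algorithm** `LearnFST` [1]. *Input:* $m$ and $n$ input-output pairs.
>
> 1. Compute the empirical frequencies $\widehat\rho$, $\widehat P$ and $\widehat P_a^b$. (If no example has $x_2=a$, set $\widehat P_a^b=0$.)
> 2. Let the columns of $\widehat U\in\mathbb R^{l\times m}$ be $m$ leading left singular vectors of $\widehat P$, and let $W=(\widehat U^\top\widehat P)^+$.
> 3. Return $\widehat\beta_1=\widehat U^\top\widehat\rho$, $\ \widehat\beta_\infty^\top=\widehat\rho^\top W$, and $\widehat B_a^b=\widehat U^\top\widehat P_a^bW$ for all $a,b$.

These parameters assign to each pair of sequences the *score*

$$f(y|x)=\widehat\beta_\infty^\top\widehat B_{x_t}^{y_t}\cdots\widehat B_{x_1}^{y_1}\widehat\beta_1\ . \tag{3}$$

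## 4 Theoretical Analysis

We describe the learning model, state the theorem, and then prove it from three lemmas.

### 4.1 Learning Model

The examples are independent, with $X\sim\mathbb D$ and $Y\sim\mathbb P(\cdot|X)$. The loss of a hypothesis $\widehat{\mathbb P}$ is

$$d_{\mathbb D}(\mathbb P,\widehat{\mathbb P})=\mathrm E_{X\sim\mathbb D}\,\|\widehat{\mathbb P}_X-\mathbb P_X\|_1\ .$$

**(C3)** The hypothesis is a conditional distribution.

This is part of the learning model of [1]. It is used in Equation 35 there, which charges at most $2$ for each long input. The scores (3) need not form a distribution, and [1] does not fix a conversion in its analysis. We take

$$\widehat{\mathbb P}(y|x)=|f(y|x)|\,/\,\|f_x\|_1\ , \tag{4}$$

with an arbitrary distribution if $f_x=0$. This leaves $f_x$ unchanged whenever it is already a distribution. We also bound the error of the unconverted scores capped at $2$, which is the quantity that the argument of [1] controls.

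### 4.2 Results

Let $\lambda=\mathrm E|X|$ be the mean input length, assumed finite.

**Theorem 1.** *In the setting above, suppose that Assumptions 1–4 hold. Let $0<\epsilon,\delta<1$, and run* `LearnFST` *with the value $m$ on*

$$n\ \ge\ 120^2\,\frac{\lambda^2ml}{\epsilon^2\mu\,\sigma_O^2\sigma_P^2}\,\ln\frac{9k}{\delta} \tag{5}$$

*examples. With probability at least $1-\delta$,*

$$d_{\mathbb D}(\mathbb P,\widehat{\mathbb P})\ \le\ 2\,\mathrm E\min\{2,\|f_X-\mathbb P_X\|_1\}\ \le\ \epsilon\ .$$

Theorem 1 of [1] asks for a sample of order $\lambda^2ml\,\epsilon^{-4}\mu^{-1}\sigma_O^{-2}\sigma_P^{-4}\log(k/\delta)$. It follows from ours, because $\epsilon,\sigma_P\le1$. (We have $\ln(9k/\delta)\le5\ln(k/\delta)$ when $k/\delta\ge2$. In the remaining case, $k=1$ and $\delta>1/2$, the logarithm is read as a constant, as usual.)

The rate $\epsilon^{-2}$ is announced in [1] for inputs of fixed length, and up to a logarithm for phase-type lengths. Here it needs only a finite mean. For inputs of fixed length, the proof shows that the cap is never reached, so the unconverted scores also have loss at most $\epsilon$.

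### 4.3 Proofs

We use two standard facts.

- *Weyl's inequality* [11]. Adding a matrix $E$ changes each singular value by at most $\|E\|$.
- *McDiarmid's inequality* [9]. If $g$ is a function of $r$ independent variables, and changing any one of them changes $g$ by at most $c$, then $\Pr[g>\mathrm Eg+\tau]\le\exp(-2\tau^2/(rc^2))$ for $\tau\ge0$.

Denote the sampling errors by $\xi=\widehat\rho-\rho$, $E=\widehat P-P$ and $E_a^b=\widehat P_a^b-P_a^b$.

**Lemma 1.** *For $0<\eta\le1$, with probability at least $1-(k+2)e^{1-n\mu\eta^2/4}$,*

$$\|\xi\|\le\eta\ ,\qquad\|E\|\le\eta\ ,\qquad\|\mathbf E_a\|\le\eta\quad\text{for all }a\in\mathcal X\ . \tag{6}$$

*Proof.* Read each of the $k+2$ arrays as a vector, which can only increase its norm. It then has the form $\widehat q-q$. Here $q$ is a distribution conditioned on an event of probability $p\ge\mu$ (the sure event or $X_2=a$), and $\widehat q$ is the empirical distribution of the $r$ examples in that event.

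Condition on $r$, and suppose that $r\eta^2>1$. The mean of $\|\widehat q-q\|$ is at most $(\sum_iq_i(1-q_i)/r)^{1/2}\le r^{-1/2}$, and one example changes this norm by at most $\sqrt2/r$. McDiarmid's inequality gives

$$\Pr\big[\|\widehat q-q\|>\eta\mid r\big]\le e^{-(\eta\sqrt r-1)^2}\le e^{1-r\eta^2/2}\ .$$

The final bound is trivially valid when $r\eta^2\le1$. Since $r$ is binomial, its average is $e\,(1-p(1-e^{-\eta^2/2}))^n\le e^{1-n\mu\eta^2/4}$. A union bound completes the proof. □

The next lemma is the main step. It says that, in a suitable basis, the learned parameters are close to the stochastic matrices $\alpha$, $\mathbf A_a$ and $1^\top$.

**Lemma 2.** *Let $0<\gamma\le1$, and suppose that (6) holds with $\eta=\gamma\sigma_O\sigma_P/(9\sqrt{lm})$. Then $M=\widehat U^\top O$ is invertible, and the parameters $\widehat\alpha=M^{-1}\widehat\beta_1$, $\widehat A_a^b=M^{-1}\widehat B_a^bM$ and $\widehat\omega^\top=\widehat\beta_\infty^\top M$ satisfy*

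$$\|\widehat\alpha-\alpha\|_1\le\gamma\ ,\qquad\|\widehat{\mathbf A}_a-\mathbf A_a\|_1\le\gamma\ ,\qquad\|\widehat\omega^\top-1^\top\|_1\le\gamma\ .$$

*Proof.* Write $\widehat U^\top\widehat P=\widehat\Sigma\widehat V^\top$, using the $m$ leading singular values and right singular vectors of $\widehat P$. Since $\eta\le\sigma_P/3$, these values are at least $2\sigma_P/3$ by Weyl's inequality. Hence $W=\widehat V\widehat\Sigma^{-1}$, and

$$\widehat PW=\widehat U\ ,\qquad\|W\|\le\frac{3}{2\sigma_P}\ .$$

By (2), this gives $ORW=\widehat U-EW$, where $\|EW\|\le1/2$. So for $v\in\mathbb R^m$ and $h=RWv$,

$$\|Mh\|=\|v-\widehat U^\top EWv\|\ge\tfrac12\|v\|\ ,\qquad\sigma_O\|h\|\le\|Oh\|\le\tfrac32\|v\|\ .$$

The first inequality shows that the square matrices $M$ and $RW$ are invertible. Thus $h$ ranges over all of $\mathbb R^m$, and the two inequalities give $\|M^{-1}\|\le3/\sigma_O$.

Put $L=M^{-1}\widehat U^\top$ and $K=WM$. Then $LO=I$ and $L\widehat PK=I$. Substituting $\widehat P=OR+E$ in the second equation yields

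$$RK=I-LEK\ . \tag{7}$$

From (2) and (7) we obtain the errors exactly:

$$\begin{aligned}
\widehat\alpha&=L\widehat\rho&&=\alpha+L\xi\ ,\\
\widehat A_a^b&=L\widehat P_a^bK&&=A_a^b-A_a^b\,LEK+LE_a^bK\ ,\\
\widehat\omega^\top&=\widehat\rho^\top K&&=1^\top-1^\top LEK+\xi^\top K\ .
\end{aligned}$$

We have $\|L\|\le3/\sigma_O$. The columns of $K=W\widehat U^\top O$ have Euclidean norm at most $3/(2\sigma_P)$, because those of $O$ are probability vectors. Both bounds exceed $1$. Therefore every column of

$$L\xi\ ,\qquad LEK\ ,\qquad(I_l\otimes L)\mathbf E_aK\ ,\qquad\xi^\top K$$

has Euclidean norm at most $9\eta/(2\sigma_O\sigma_P)$. Each column has at most $lm$ entries, so its $\ell_1$ norm is at most $\gamma/2$. The third matrix is the stack of the $LE_a^bK$, and $\|\mathbf A_a\|_1=\|1^\top\|_1=1$. The lemma follows by the triangle inequality. □

To pass from parameters to sequences, we write the whole output distribution as one product.

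**Lemma 3.** *Under the hypotheses of Lemma 2, every $x\in\mathcal X^t$ with $t\ge0$ satisfies*

$$\|f_x-\mathbb P_x\|_1\le(1+\gamma)^{t+2}-1\ .$$

*Proof.* Consider the stochastic matrices

$$F_0=\alpha\ ,\qquad F_s=I_{l^{s-1}}\otimes\mathbf A_{x_s}\quad(1\le s\le t)\ ,\qquad F_{t+1}=I_{l^t}\otimes1^\top\ .$$

The blocks of $F_s\cdots F_0$ are the vectors $A_{x_s}^{y_s}\cdots A_{x_1}^{y_1}\alpha$, so (1) reads $\mathbb P_x=F_{t+1}\cdots F_0$. A change of basis does not affect (3). Hence also $f_x=\widehat F_{t+1}\cdots\widehat F_0$, with factors built in the same way from $\widehat\alpha$, $\widehat{\mathbf A}_a$ and $\widehat\omega^\top$.

By Lemma 2, $\widehat F_s=F_s+G_s$ with $\|G_s\|_1\le\gamma$. Expand the product. The term with no $G_s$ is $\mathbb P_x$, and each of the $\binom{t+2}{j}$ terms with $j$ of them has norm at most $\gamma^j$. □

*Proof (of Theorem 1).* Take $\gamma=3\epsilon/(20\lambda)$ and $\eta$ as in Lemma 2. Then (5) says that $n\mu\eta^2/4\ge\ln(9k/\delta)$. Since $e(k+2)\le9k$, Lemma 1 shows that (6) holds with probability at least $1-\delta$. Assume that it does.

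For every $u\ge0$ we have $\min\{2,e^u-1\}\le2u$. So Lemma 3 gives, for inputs of all lengths,

$$\min\{2,\|f_x-\mathbb P_x\|_1\}\le2\gamma(|x|+2)\ . \tag{8}$$

The mean of the right side is $2\gamma(\lambda+2)\le\epsilon/2$, because $\lambda\ge3$. This proves the second inequality of the theorem.

For the first, taking absolute values moves $f_x$ no further from $\mathbb P_x$. Rescaling as in (4) then moves it by $\big|1-\|f_x\|_1\big|\le\|f_x-\mathbb P_x\|_1$, which is also correct if $f_x=0$. Thus $\|\widehat{\mathbb P}_x-\mathbb P_x\|_1\le2\|f_x-\mathbb P_x\|_1$. The left side is also at most $2$, and taking expectations finishes the proof. □

## 5 Examples on the Conventions

The following examples satisfy Assumptions 1–4. They show that (C1)–(C3) are needed for the statement in [1] as much as for ours.

**The first two input symbols.** Let $\mathcal X=\{0,1,2\}$, $l=m=2$ and $O=I$, and let $\alpha$ be uniform. Let $J$ be the transition matrix that sends both states to the first. Consider two targets, with $(T_0,T_1,T_2)$ equal to $(J,I,J)$ and to $(J,J,I)$, and either of two input distributions.

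- $X$ is uniform on $\{010,020,100,200\}$. Here (C2) holds, but the last identity in (2) fails.
- $X$ is uniform on $\{000,100,200\}$. Here $X_1$ and $X_2$ are independent, but (C2) fails.

In each case $T=cJ+(1-c)I$ with $c<1$, so $T$ is invertible. The law of $(X_2,Y_1,Y_2,Y_3)$ is the same for both targets. Indeed, given $X_2=0$, the values $X_1=1$ and $X_1=2$ are equally likely. Given $X_2\ne0$, the second and third hidden states both equal state one.

The algorithm reads nothing else, so its output has the same law for both targets. But the targets are at $\ell_1$ distance at least $1$ whenever $x_1\ne0$, so their $d_{\mathbb D}$ distance is at least $1/2$. For every $n$, the loss on one of them is therefore at least $1/4$ with probability at least $1/2$. To have every $P_a^b$ defined in the second case, let $X_2$ independently take the values $1$ and $2$ with probability much smaller than $1/n$. This changes no parameter of the sample bound and changes the failure probability arbitrarily little.

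**Unconverted scores.** Let $k=m=1$ and $O=\rho=(1/3,2/3)^\top$, so that the outputs are independent. Let $\Pr[|X|=t]$ be proportional to $t^{-3}$ for $t\ge3$. Then $\lambda$ is finite.

Let $\widehat\sigma,\widehat u,\widehat v$ be the leading singular value and vectors of $\widehat P$, and let $P'=\sum_b\widehat P_a^b$. The learned parameters are scalars, and

$$\sum_yf(y|x)=\widehat\beta_\infty\widehat\beta_1\,\theta^{|x|}\ ,\qquad\theta=\sum_b\widehat B_a^b=1+\widehat u^\top(P'-\widehat P)\widehat v/\widehat\sigma\ .$$

As $n\to\infty$, with suitable signs, $\widehat u,\widehat v\to\rho/\|\rho\|$, $\widehat\sigma\to\|\rho\|^2$ and $\widehat\beta_\infty\widehat\beta_1\to1$ in probability. The matrix $P'-\widehat P$ is a centered sample mean, and $\rho^\top(P'-\widehat P)\rho$ is the sample mean of the nonconstant variable $\rho(Y_1)(\rho(Y_3)-\rho(Y_2))$. By the central limit theorem and Slutsky's lemma, $\sqrt n(\theta-1)$ tends to a nondegenerate centered Gaussian.

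So with probability tending to $1/2$ the total score grows exponentially in $|x|$, and $\mathrm E\|f_X-\mathbb P_X\|_1=\infty$. Either a conversion or a cap on the loss is necessary.

## 6 Efficient Prediction

The denominator in (4) has $l^{|x|}$ terms. In applications one normalizes one symbol at a time instead [5,1]. We show that this costs only a constant factor in accuracy. This section is not used in the proof of Theorem 1.

Fix $x\in\mathcal X^t$. For $w\in\mathcal Y^s$ with $s\le t$, write $f(w)=f(w|x_1\cdots x_s)$. For $s<t$, put $Z(w)=\sum_b|f(wb)|$. Generate the output from left to right, following $w$ by $b$ with probability $q(b|w)=|f(wb)|/Z(w)$, or uniformly if $Z(w)=0$. Call the resulting hypothesis $\mathbb Q$. Sampling from $\mathbb Q_x$, or evaluating one of its entries, takes $\mathcal O(tlm^2)$ arithmetic operations.

**Proposition 1.** *Under the hypotheses of Theorem 1, $d_{\mathbb D}(\mathbb P,\mathbb Q)\le7\epsilon$ with probability at least $1-\delta$.*

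*Proof.* Keep $\gamma$ and the event (6) from the proof of Theorem 1, and put $u=\gamma(t+2)$. Since $26\gamma(\lambda+2)\le7\epsilon$, it suffices to prove $\|\mathbb Q_x-\mathbb P_x\|_1\le26u$. We may assume that $u\le1$.

Let $Q(w)$ be the probability of generating the prefix $w$, and let $\kappa_s=\sum_{w\in\mathcal Y^s}(Q(w)-|f(w)|)_+$. Lemma 3 for the empty input gives $\kappa_0\le3\gamma$. Since $Q(wb)-|f(wb)|=(Q(w)-Z(w))\,q(b|w)$,

$$\kappa_{s+1}=\sum_{w\in\mathcal Y^s}(Q(w)-Z(w))_+\le\kappa_s+\sum_{w\in\mathcal Y^s}\Big|f(w)-\sum_bf(wb)\Big|\ .$$

The last sum equals $\|(I\otimes z^\top)\widehat F_s\cdots\widehat F_0\|_1$, where $a=x_{s+1}$ and

$$z^\top=\widehat\omega^\top\Big(I-\sum_b\widehat A_a^b\Big)=(\widehat\omega^\top-1^\top)(I-T_a)+\widehat\omega^\top\sum_b(A_a^b-\widehat A_a^b)\ .$$

Lemma 2 gives $\|z^\top\|_1\le2\gamma+(1+\gamma)\gamma\le4\gamma$. So the sum is at most $4\gamma(1+\gamma)^{s+1}\le4e\gamma\le11\gamma$, and $\kappa_t\le11u$. Finally, by Lemma 3,

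$$\|\mathbb Q_x-\mathbb P_x\|_1=2\sum_y(Q(y)-\mathbb P(y|x))_+\le2\kappa_t+2\|f_x-\mathbb P_x\|_1\le26u\ .\qquad\square$$

## 7 Conclusions

The guarantee for `LearnFST` follows from one concentration bound, the identity (7), and the expansion of a product of nearly stochastic matrices. Both improvements in the sample size come from steps that were removed. Using (7) in place of a pseudoinverse perturbation bound saves a factor $\sigma_P^{-2}$. Averaging (8) in place of cutting off long inputs saves a factor $\epsilon^{-2}$.

We have not treated the extensions that [1] mentions outside its theorem, such as misspecified targets and an effective output alphabet size. Nor do we claim that (5) is optimal.
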